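# Near-Optimal Resource Allocation with Hard Fairness Constraints in Restless Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Restless multi-armed bandits (RMAB) are used to decide which $k$ of $N$ beneficiaries receive an intervention at each step. Li and Varakantham (2022) require in addition that every arm be activated at least $\eta$ times in every $L$ consecutive steps. Their main theorem states that a modified Whittle index policy is optimal under conditions on the transition probabilities. We show that this policy can lose a constant per arm and per step even when the conditions hold. We then give a policy that meets every constraint with probability one whenever the instance is feasible. For their two-state arms, its loss per arm and per step is $\tilde O(\eta/\sqrt{\min\{k,N-k\}})$. This bound needs no indexability, mixing or spare capacity, and it depends only logarithmically on $L$ and on the horizon. A second bound covers arbitrary finite-state arms. For fixed $\eta$, the running time is polynomial in the input size, $L$ and the effective horizon. Both bounds are proved against a linear relaxation, and we give examples in which the relaxation gap matches them up to logarithmic factors.

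## 1 Introduction

A health programme that can contact only a few patients per day may still have to guarantee regular contact to every patient. Li and Varakantham (2022) model this as an RMAB with a sliding-window constraint on each arm. Their algorithm, FaWT, follows the Whittle index (Whittle, 1988) until an arm reaches its deadline. Their Theorem 1 asserts that FaWT is optimal for two-state arms under certain inequalities on the transition probabilities.

Other guarantees for fair RMAB concern constraints that hold in probability or on average. Herlihy et al. (2023) argue that window constraints obstruct the index approach, and they impose lower bounds on activation probabilities instead. Wang et al. (2024) constrain long-run frequencies, and Zamir and Hou (2026) constrain expected discounted penalties. Mao and Perrault (2025) enforce hard service windows, but their planner optimizes a sum of Whittle indices as a proxy for reward.

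Without window constraints, policies based on linear programming lose $O(1/\sqrt N)$ per arm (Brown and Smith, 2020; Ghosh et al., 2023; Brown and Zhang, 2025). For heterogeneous arms, bounds for long-run average reward are known under mixing assumptions (Zhang et al., 2025; Narasimha and Gast, 2025). These methods use the freedom to make an arm passive when the budget runs out. An arm at its deadline cannot be made passive, so adding timers to the state does not bring our problem within their scope.

**Contributions:** To our knowledge, this paper gives the first valid guarantee of asymptotic optimality for RMAB with hard sliding-window fairness.

- We give a counterexample to the optimality theorem for FaWT. Its loss does not vanish as $N$ grows (Proposition 1).
- We give an always-feasible policy with explicit loss bounds for finite and infinite horizons. One bound covers arbitrary heterogeneous arms. A sharper one covers two-state arms and is almost independent of the horizon (Theorem 1).
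- We prove lower bounds on the relaxation gap. In particular, the sharper bound cannot extend to three-state arms (Theorem 2).

## 2 Problem Description

There are $N$ arms, which may all be different. Each is a known finite Markov decision process with a known initial state and rewards $r_t^i\in[0,1]$. Its action is $a_t^i=1$ (active) or $a_t^i=0$ (passive). Given the actions, the arms move independently.

A **two-state arm** is an arm of the kind studied by Mate et al. (2020) and by Li and Varakantham. It has a hidden state in $\{0,1\}$, which is also its reward. Activation reveals the current state. The next state is drawn from the matrix $P^a$ after activation and from $P^p$ otherwise. We write
$$\lambda_0=P^p_{1,1}-P^p_{0,1},\qquad \lambda_1=P^a_{1,1}-P^a_{0,1}.$$
The belief that the state is $1$ is a Markov state. Under the constraints below it takes at most $3L$ values.

Let $1\le k<N$, $1\le\eta<L$ and $L\le T\le\infty$. A policy is **feasible** if, with probability one,
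$$\sum_{i=1}^N a_t^i=k\qquad(1\le t\le T),\tag{1}$$
$$\sum_{u=t-L+1}^{t}a_u^i\ge\eta\qquad(L\le t\le T,\ 1\le i\le N).\tag{2}$$
The displayed constraint of Li and Varakantham has $L+1$ terms, while their text uses windows of length $L$. The difference only relabels $L$.

Define the **spare capacity** $S$ and the parameter $\kappa$ by
$$S=kL-N\eta,\qquad \kappa=\min\{k,N-k\}.$$
Feasibility requires $S\ge0$, which we assume throughout.

For a discount factor $\beta\in(0,1]$, let $H=\sum_{t=1}^T\beta^{t-1}<\infty$ be the effective horizon, and put $w_t=\beta^{t-1}/H$. We measure reward per arm and per step:
$$V(\pi)=\frac1N\sum_{t=1}^T w_t\sum_{i=1}^N\mathbb E_\pi r_t^i\in[0,1].$$
OPT is the supremum of $V$ over feasible policies. Finally, set
$$T_0=\min\{T,\ L+\lceil H\ln N\rceil\},\qquad \Lambda=\ln(3NT_0).$$
Since $\sum_{u\ge t}w_u\le Hw_t$, the remaining weight shrinks by a factor of at most $1-1/H$ per step. Hence the steps after $T_0$ have total weight at most $1/N$.

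## 3 Background: Whittle Index and Linear Relaxation

### 3.1 Whittle Index

The Whittle index of a state is the least subsidy for passivity at which the passive action is optimal for the arm alone. FaWT activates the $k$ arms of largest index, except that arms at their deadline take precedence.

Let $\omega^*$ be the limit of an arm's belief under passivity. For beliefs at least $\omega^*$, Theorem 1 of Li and Varakantham asserts optimality at $T=\infty$ under the condition
$$\lambda_0(1-\beta)\min\{1,\,1+\beta\lambda_0-\beta\lambda_1\}\ \ge\ \lambda_1(1-\beta\lambda_1).\tag{3}$$
A second condition concerns beliefs below $\omega^*$. Their proofs assume $\lambda_0,\lambda_1\ge0$.

**Proposition 1.** *For every even $N$ there is an infinite-horizon instance with indexable two-state arms in which all beliefs stay above $\omega^*$, condition (3) holds strictly, and $\mathrm{OPT}-V(\mathrm{FaWT})\ge1/96$.*

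*Proof Sketch.* When $S=0$, the first window fixes the entire schedule, and the index ignores this commitment. The full proof is in Appendix B.1. $\square$

### 3.2 Linear Relaxation

We use the standard relaxation that imposes each step's budget in expectation (Hu and Frazier, 2017; Brown and Smith, 2020), while keeping (2) as a hard constraint.

A **plan** assigns to each arm a randomized single-arm policy that satisfies (2) with probability one. Its **load** at step $t$ is $\sum_i\Pr(a_t^i=1)$. A plan is **tight** if (2) always holds with equality. The actions of a tight plan are periodic with period $L$. We use three values:

- REL is the supremum of $V$ over plans with load $k$ at every step.
- $U$ is the same optimum for steps $1,\dots,T_0$ only, with the same weights $w_t$. Let $\sigma^*$ attain it.
- $U^0$ is the optimum for steps $1,\dots,T_0$ over tight plans with load at most $k$. Let $\sigma^0$ attain it. Such plans exist by Lemma 3.

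To compute these plans, we add timers to the state, as Mao and Perrault (2025) also do. Insert dummy activations at times $1-\eta,\dots,0$. At step $t$, let $\alpha\subseteq\{1,\dots,L\}$ be the set of ages of the last $\eta$ activations. Constraint (2) says that the arm is active whenever $L\in\alpha$. Tightness says that it is also passive whenever $\max\alpha<\min\{L,t\}$.

Thus $U$ and $U^0$ are the values of linear programs in the probabilities of each arm's state, age set and action at each step. A solution is realized by choosing actions in proportion to these probabilities. Applying the same construction to the marginals of any feasible policy gives a plan of equal value. Therefore
$$\mathrm{OPT}\le\mathrm{REL}\le U+1/N.\tag{4}$$

## 4 Fairness in RMAB with a Reserve

### 4.1 Infinite and Finite Horizon

Most arms follow $\sigma^*$, and a small random reserve absorbs the difference between their demand and the budget. Leaving room for fluctuations in a linear programming solution is a familiar device (Zayas-Cabán et al., 2019). So is letting only a subset of the arms follow their ideal actions (Hong et al., 2024).

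The new difficulty is that the reserve must itself be served fairly. When $S$ is small, a small reserve cannot absorb fluctuations in the demand for spare capacity. We therefore move a further fraction $\gamma$ of the arms to the tight plan $\sigma^0$, which uses no spare capacity. Set
$$\varepsilon=\min\Big\{1,\,7\eta\sqrt{\Lambda/\kappa}\Big\},\qquad
\gamma=\begin{cases}\min\{1,\sqrt{2\Lambda L/S}\}&\text{if }0<S\le N/2,\\0&\text{otherwise.}\end{cases}$$

Call a finite schedule **extendable** if it has an infinite continuation satisfying (1) and (2) at all steps. Lemma 1 gives a simple test for this and constructs the continuation.

> **Algorithm 1: Fair Planning with a Reserve**
>
> 1. Compute $\sigma^*$ and $\sigma^0$.
> 2. Independently assign each arm to the reserve $\mathcal R$ with probability $\varepsilon$, to $\sigma^0$ with probability $(1-\varepsilon)\gamma$, and to $\sigma^*$ otherwise. Fix a cyclic order on $\mathcal R$.
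> 3. At each step $t\le T_0$, every arm outside $\mathcal R$ proposes the action $\hat a_t^i$ of its assigned policy. Put $b_t=k-\sum_{i\notin\mathcal R}\hat a_t^i$.
> 4. If $0\le b_t\le|\mathcal R|$, add the next $b_t$ reserve arms in cyclic order to the proposal. Execute the proposal if the resulting schedule is extendable.
> 5. If either test fails, or once $t>T_0$, switch permanently to the continuation of the executed schedule given by Lemma 1.

Put $\Gamma=0$ if $S=0$, and otherwise
$$\Gamma=\min\Big\{\frac1{\sqrt S},\ \frac{H\sqrt S}{N}\Big\}\le\sqrt{\frac HN}.$$

**Theorem 1.** *For every instance with $S\ge0$, the policy $\pi$ of Algorithm 1 is feasible. It can be computed in time polynomial in the input size, $T_0$ and $\binom L\eta$. It has the following guarantees.*

1. *For arbitrary arms,*
$$\mathrm{OPT}-V(\pi)\le\mathrm{REL}-V(\pi)\le 8\eta\sqrt{\Lambda/\kappa}+\sqrt{2\Lambda L}\,\Gamma.$$
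2. *For two-state arms that each satisfy $\lambda_0\lambda_1\ge-1/2$,*
$$\mathrm{OPT}-V(\pi)\le\mathrm{REL}-V(\pi)\le 60\,\eta\sqrt{\Lambda/\kappa}.$$

Part 2 includes all arms with $\lambda_0,\lambda_1\ge0$, however slowly they mix. Since $k\ge N\eta/L$, we have $\kappa=\Theta(N)$ when $L$ is fixed and $k/N$ is bounded away from $1$. The two bounds are then $\tilde O(\sqrt{H/N})$ and $\tilde O(1/\sqrt N)$, uniformly in $S\ge0$.

*Proof Sketch.* The reserve is served fairly as long as the other arms use at most $S$ activations above their quotas in each window. A concentration bound for this surplus shows that the loss is at most $\varepsilon+\gamma(U-U^0)+2/N$.

The fraction $\gamma$ can be as large as $1$, so the main task is to bound $U-U^0$. For arbitrary arms, making each arm periodic after its first $\eta$ activations costs at most $SH/N$. For two-state arms, exchanging two adjacent actions changes the total expected reward by at most $3$, whatever the mixing time. We use this to build two tight plans, one suited to short horizons and one to long horizons. The better of them loses $O(\sqrt{\eta S/N})$, which cancels the factor $S^{-1/2}$ in $\gamma$. The full proof is in Appendix A. $\square$

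### 4.2 Lower Bounds on the Relaxation Gap

**Theorem 2.** *Let $L=2$, $\eta=1$, $T=\infty$ and $0<\beta<1$.*

1. *For $N=3n$ and $k=2n$, there are two-state arms with $\lambda_0,\lambda_1\ge0$ for which $\mathrm{REL}-\mathrm{OPT}\ge\beta^2/(68\sqrt N)$.*
2. *For all $N,k$ with $1\le S\le N/3$, there are fully observed three-state arms for which $\mathrm{REL}-\mathrm{OPT}\ge\beta^2\Gamma/27$.*
3. *For the arms of part 2 with $S=N/3$ and $H=N$, we have $\mathrm{REL}-\mathrm{OPT}=\Omega(\sqrt{\ln N/N})$.*

Thus both terms of the general bound are needed, and its logarithm cannot be removed. With $S=1$ and $H=N$, the three-state gap is a constant, while the two-state bound still tends to zero.

*Proof Sketch.* Only $S$ arms can be active in two consecutive steps. In each example, the number of arms that would benefit from this fluctuates around $S$. The full proof is in Appendix B.2. $\square$

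## 5 Conclusion

Hard sliding-window fairness admits near-optimal planning on the whole feasible range $kL\ge N\eta$. Theorem 1 replaces the optimality claim for FaWT with an explicit approximation guarantee for a larger class of arms. We do not claim exact optimality. Theorem 2 concerns the relaxation, so it does not rule out efficient policies that come closer to OPT. We leave open whether the logarithm and the condition $\lambda_0\lambda_1\ge-1/2$ can be removed from the two-state bound, and whether the running time can be made polynomial in $\eta$.

## Appendix A. Proof of Theorem 1

In this appendix we reset $w_t=0$ for $t>T_0$, which can only understate the reward of $\pi$. Put $W_t=\sum_{u\ge t}w_u$. The weights are nonincreasing, and
$$w_1=1/H,\qquad W_1\le1,\qquad W_t\le Hw_t.$$
For a single-arm policy $\sigma$, write $v(\sigma)=\sum_tw_t\,\mathbb E_\sigma r_t$. Let $\rho=S/N$.

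The **surplus** of arm $i$ at step $t$ is
$$e_t^i=\Big(\sum_{u=\max\{1,t-L+1\}}^t a_u^i-\eta\Big)^+.$$
Continue $\sigma^*$ beyond $T_0$ by repeating each arm's last $L$ actions. This preserves (2) and keeps the load equal to $k$. Under $\sigma^*$ we therefore have
$$\sum_i\mathbb E e_t^i=S\quad(t\ge L),\qquad \sum_i\mathbb E e_t^i\le S\quad(t<L),\tag{5}$$
where the second statement follows from $e_t^i\le e_L^i$.

### A.1 Feasibility Lemma

**Lemma 1.** *Consider a schedule for steps $1,\dots,t$ that satisfies (1).*

- *If $t\ge L$, it is extendable exactly when its completed windows satisfy (2).*
- *If $t<L$, put $n_i=(\eta-\sum_{u\le t}a_u^i)^+$. It is extendable exactly when $\max_i n_i\le L-t$ and $\sum_i n_i\le k(L-t)$.*

*Proof.* The conditions are clearly necessary. If $t\ge L$, set $a_u=a_{u-L}$ for $u>t$. This preserves the budget and every arm's window count.

If $t<L$, use the wrap-around rule of McNaughton (1959). List $n_1$ copies of arm 1, then $n_2$ copies of arm 2, and so on. Deal this list cyclically to the $L-t$ remaining steps of the first window. No step receives an arm twice, and none receives more than $k$ arms. Fill each step up to $k$ distinct arms, and continue as in the first case. $\square$

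The empty schedule is extendable because $S\ge0$. Algorithm 1 preserves extendability, so it is feasible. Its running time follows from Section 3.2 and Lemma 1.

### A.2 Reserve Lemma

**Lemma 2.** $\mathrm{REL}-V(\pi)\le\varepsilon+\gamma(U-U^0)^++2/N$.

*Proof.* The claim is trivial if $\varepsilon=1$, so assume $\varepsilon=7\eta\sqrt{\Lambda/\kappa}<1$. We use the Chernoff bound in the following form. If $X$ is a sum of independent $[0,1]$-valued variables and $\mathbb EX\le(1-\theta)M$ with $0<\theta<1$, then
$$\Pr(X>M)\le e^{-\theta^2M/2}.\tag{6}$$

Sample each arm's assignment. For each arm outside $\mathcal R$, also sample its whole trajectory through $T_0$ under its assigned policy. These samples are independent across arms, and the real system follows them until it switches. Write $\hat a_t^i$ and $\hat e_t^i$ for the sampled actions and surpluses. Let $\mathcal E$ be the event that, for all $t\le T_0$,
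$$\sum_{i\notin\mathcal R}\hat a_t^i\le k,\qquad
\sum_{i\notin\mathcal R}(1-\hat a_t^i)\le N-k,\qquad
\sum_{i\notin\mathcal R}\hat e_t^i\le S.\tag{7}$$
We show that at each step, each inequality fails with probability at most $e^{-\Lambda}$.

*First inequality.* The mean is at most $(1-\varepsilon)k$, and $\varepsilon^2k/2\ge\Lambda$. Apply (6).

*Second inequality.* Let $\ell_t$ be the load of $\sigma^0$. The numbers $k-\ell_t$ are nonnegative and $L$-periodic, and they sum to $S$ over a period. Hence $k-\ell_t\le\min\{k,S\}\le\sqrt{kS}$.

If $\gamma>0$, then $S\le N/2$, so $kL\le(\eta+\frac12)N$. Together with $L\ge\eta+1$, this gives
$$kL\le\tfrac32\eta N,\qquad N\le4\eta(N-k).\tag{8}$$
It follows that
$$\gamma(k-\ell_t)\le\sqrt{2\Lambda kL}\le\eta\sqrt{12\Lambda(N-k)}\le\tfrac\varepsilon2(N-k).$$
The resulting bound on $\gamma(k-\ell_t)$ is trivial when $\gamma=0$. The mean of the second sum is therefore
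$$(1-\varepsilon)\big(N-k+\gamma(k-\ell_t)\big)\le(1-\varepsilon/2)(N-k).$$
Apply (6), noting that $\varepsilon^2(N-k)/8\ge\Lambda$.

*Third inequality.* Each summand lies in $[0,L]$, and by (5) the mean is at most $(1-\varepsilon)(1-\gamma)S$. If $S=0$ or $\gamma=1$, the sum is zero almost surely. Otherwise, divide by $L$ and apply (6) with $M=S/L$:

- If $0<\gamma<1$, take $\theta=\gamma$. Then $\theta^2M/2=\Lambda$.
- If $S>N/2$, take $\theta=\varepsilon$. Here $S/L\ge k/(3\eta)$, so $\theta^2M/2\ge\Lambda$.

A union bound gives $\Pr(\mathcal E^c)\le3T_0e^{-\Lambda}=1/N$.

Suppose that $\mathcal E$ holds, and put $m=|\mathcal R|$. The first two inequalities in (7) say that $0\le b_t\le m$. For $t\ge L$, the third gives
$$\sum_{u=t-L+1}^t b_u=kL-\sum_{i\notin\mathcal R}(\eta+\hat e_t^i)=m\eta+S-\sum_{i\notin\mathcal R}\hat e_t^i\ge m\eta.$$
Any $m\eta$ consecutive turns of the cyclic order serve each reserve arm $\eta$ times, and no arm is served twice in one step. Thus the proposed schedule satisfies (1) and (2) through $T_0\ge L$. By Lemma 1 all its prefixes are extendable, so no test fails.

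The normalized reward of the sampled trajectories lies in $[0,1]$ and has mean $(1-\varepsilon)((1-\gamma)U+\gamma U^0)$. The policy collects this reward on $\mathcal E$, so
$$V(\pi)\ge(1-\varepsilon)\big((1-\gamma)U+\gamma U^0\big)-1/N.$$
Combine this with (4). $\square$

### A.3 Tight Plans for Arbitrary Arms

Fix an arm, and let $\sigma$ be its policy in $\sigma^*$. Let $\tau_1<\tau_2<\cdots$ be its activation times, and put $\tau_j=j$ for $1-\eta\le j\le0$. For $j\ge1$, define
$$d_j=\tau_{j-\eta}+L-\tau_j.$$
This is the number of steps by which activation $j$ precedes its deadline. By (2), $0\le d_j<L$.

For $j>\eta$, activations $j-\eta$ and $j$ both lie in the window ending at $u$ exactly when $\tau_j\le u<\tau_j+d_j$. Hence
$$e_u=\#\{j>\eta:\ \tau_j\le u<\tau_j+d_j\}.\tag{9}$$

For $j\ge0$, let $\sigma^{(j)}$ follow $\sigma$ through time $\tau_j$. Afterwards, it is active exactly at the times $\tau_h+nL$ with $j-\eta<h\le j$ and $n\ge1$.

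**Lemma 3.** *The policies $\sigma^{(\eta)}$ form a tight plan with load at most $k$, and $U-U^0\le\min\{1,\rho H\}$.*

*Proof.* The policy $\sigma^{(\eta)}$ is periodic and has exactly $\eta$ activations in the first window. These are also activations of $\sigma$. So the plan is tight, and its load is at most $k$ in the first window and hence at all steps.

Run $\sigma$ and $\sigma^{(\eta)}$ with the same randomness. Their first disagreement, if any, occurs at a time $u=\tau_j$ with $j>\eta$ and $d_j>0$. By (9), $e_u\ge1$ at that time. Therefore
$$v(\sigma)-v(\sigma^{(\eta)})\le\sum_uW_u\,\mathbb Ee_u.$$
Average over the arms, and use (5) and $\sum_uW_u\le H$. The bound $1$ is trivial. $\square$

### A.4 Exchange Lemma

Fix a two-state arm. A **pattern** is a word $q\in\{0,1\}^L$ with exactly $\eta$ ones, which we identify with its periodic repetition. For an action sequence $b=(b_0,b_1,\dots)$, let $\omega_n(x,b)$ be the probability of state $1$ after $n$ actions, starting from belief $x$. Define
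$$J_t(x,q)=\sum_{n\ge0}w_{t+n}\,\omega_n(x,q).$$

**Lemma 4.** *Let the patterns $q,q'$ differ by an exchange of two adjacent entries of the length-$L$ word. For all $t$ and $x$,*
$$|J_t(x,q)-J_t(x,q')|\le3(1+H/L)\,w_t.\tag{10}$$
*If $\lambda_0\lambda_1\ge-1/2$, there is also a rotation-invariant function $g$ on patterns, depending only on the arm, such that*
$$\big|J_t(x,q)-J_t(x,q')-(g(q)-g(q'))W_t\big|\le22\,w_t.\tag{11}$$

*Proof.* Since the weights are nonnegative and nonincreasing, summation by parts gives
$$\Big|\sum_{n\ge0}w_{t+n}y_n\Big|\le w_t\sup_m\Big|\sum_{n<m}y_n\Big|.\tag{12}$$

*Step 1: one exchange.* Action $a\in\{0,1\}$ updates the probability of state $1$ by an affine map $f_a:[0,1]\to[0,1]$ of slope $\lambda_a$. Put $\delta_a=1-\lambda_a\in[0,2]$, and let $z_a\in[0,1]$ be a fixed point of $f_a$. Then $f_a(x)=\lambda_ax+\delta_az_a$, and
$$f_1(f_0(x))-f_0(f_1(x))=\delta_0\delta_1(z_1-z_0)=:c,\qquad |c|\le\min\{1,\delta_0\delta_1\}.$$

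For any action sequence $b$, put $G_m(b)=\sum_{n<m}\prod_{u<n}\lambda_{b_u}$. We claim that
$$|c\,G_m(b)|\le2.\tag{13}$$
Let $\delta=\min\{\delta_0,\delta_1\}$. If $\delta=0$, then $c=0$. Otherwise put $M=\max\{1,1/\delta\}$. Each map $y\mapsto1+\lambda_ay$ sends $[1-M,M]$ into itself. For $\lambda_a\le0$ this follows from $|\lambda_a|\le1$, and for $\lambda_a>0$ it follows from $\delta_aM\ge1$. The number $G_m(b)$ is obtained from $0$ by applying these maps, so $|G_m(b)|\le M$. Finally, $|c|M\le\max\{1,\delta_0\delta_1/\delta\}\le2$, which proves (13).

Now let $b'$ be obtained from $b$ by exchanging unequal entries at positions $s$ and $s+1$. The difference $\omega_n(x,b)-\omega_n(x,b')$ is zero for $n\le s$. It has absolute value at most $1$ for $n=s+1$. For $n\ge s+2$ it equals $\pm c\prod_{s+2\le u<n}\lambda_{b_u}$, with a sign that does not depend on $n$. By (13),
$$\Big|\sum_{n<m}\big(\omega_n(x,b)-\omega_n(x,b')\big)\Big|\le3\quad\text{for all }m.\tag{14}$$

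*Step 2: proof of (10).* The repetitions of $q$ and $q'$ differ by one exchange per period. Perform these exchanges one at a time. By (12) and (14), the total change is at most
$$3\sum_{n\ge0}w_{t+nL}\le3(w_t+W_t/L)\le3(1+H/L)w_t.$$

*Step 3: periodic orbits.* Assume $\lambda_0\lambda_1\ge-1/2$. One period of any pattern acts as an affine map of slope $\Pi=\lambda_1^\eta\lambda_0^{L-\eta}$, and $|\Pi|\le|\lambda_0\lambda_1|$.

If $|\Pi|=1$, then $\lambda_0=\lambda_1=\pm1$. The maps $f_0,f_1$ are then both the identity or both $x\mapsto1-x$, and (11) holds with $g=0$.

Otherwise, the period maps of $q$ and $q'$ have unique fixed points $\bar x,\bar x'\in[0,1]$. Define
$$g(q)=\frac1L\sum_{n<L}\omega_n(\bar x,q).$$
This is the average over the unique periodic orbit, so it is invariant under rotation. The two period maps differ by a constant of size at most $|c|$, so $|\bar x-\bar x'|\le|c|/(1-\Pi)$. We claim that
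$$|\lambda_0-\lambda_1|\le4(1-|\Pi|),\qquad |\bar x-\bar x'|\,|G_m(q')|\le4.\tag{15}$$

If $\lambda_0\lambda_1<0$, then $|\Pi|\le1/2$. The first inequality follows at once, and the second follows from (13).

If $\lambda_0\lambda_1\ge0$, then $|\lambda_0-\lambda_1|\le1-\min_a|\lambda_a|\le1-|\Pi|$. For the second inequality there are three cases:

- If $\delta=0$, then $c=0$ and $\bar x=\bar x'$.
- If both slopes are nonpositive, then $|G_m(q')|\le M=1$.
- If both slopes are nonnegative and $\delta>0$, then $1-\Pi\ge\max_a\delta_a$. Hence $|\bar x-\bar x'|\le\delta=1/M$.

*Step 4: proof of (11).* Put $B_m=\sum_{n<m}(\omega_n(\bar x,q)-\omega_n(\bar x',q'))$. Since $\omega_n$ is affine in the initial belief,
$$\begin{aligned}
&\sum_{n<m}\big(\omega_n(x,q)-\omega_n(x,q')-g(q)+g(q')\big)\\
&\quad=\Big(B_m-\frac mLB_L\Big)+(x-\bar x)\big(G_m(q)-G_m(q')\big)+(\bar x'-\bar x)G_m(q').
\end{aligned}$$
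We bound the three terms in absolute value.

For $m\le L$, only one exchange is involved, so (14) and (15) give $|B_m|\le7$. The first term is $L$-periodic in $m$ and is therefore at most $14$.

The products defining $G_m(q)$ and $G_m(q')$ differ at only one index per period. In period $j\ge0$, they differ by at most $|\Pi|^j|\lambda_0-\lambda_1|$. By (15), the second term is at most $4$.

The third term is at most $4$ by (15). The total is $22$, and (12) gives (11). $\square$

### A.5 Tight Plans for Two-State Arms

**Lemma 5.** *Under the hypothesis of Theorem 1(2), if $\rho\le1/2$, then $U-U^0\le29\sqrt{\eta\rho}$.*

*Proof.* We compare consecutive policies $\sigma^{(j)}$ from Section A.3, as in the performance difference argument of Kakade and Langford (2002).

The policies $\sigma^{(j-1)}$ and $\sigma^{(j)}$ agree before $\tau_j$. From $\tau_j$ on, they repeat patterns $q_j^-$ and $q_j$ respectively. Both patterns are determined before the observation at $\tau_j$.

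The pattern $q_j$ is obtained from $q_j^-$ by moving its first $1$ left by $d_j$ places, which takes $d_j$ adjacent exchanges. Also, $q_j^-$ is a rotation of $q_{j-1}$, where $q_0=0^{L-\eta}1^\eta$ is the pattern that $\sigma^{(0)}$ plays from step $1$. If $x_j$ is the belief at the start of step $\tau_j$, then
$$v(\sigma^{(j)})-v(\sigma^{(j-1)})=\mathbb E\big[J_{\tau_j}(x_j,q_j)-J_{\tau_j}(x_j,q_j^-)\big].\tag{16}$$
Moreover, $v(\sigma^{(T_0)})=v(\sigma)$ because $\tau_{T_0}\ge T_0$.

Write $\overline{\mathbb E}$ for expectation averaged over the arms. If $L<\tau_j\le u<\tau_j+d_j$, then $\tau_j\ge\max\{L,u-L\}$. Hence (5) and (9) give
$$\overline{\mathbb E}\sum_{j:\,\tau_j>L}d_jw_{\tau_j}
\le\rho\sum_{u>L}w_{\max\{L,u-L\}}
=\rho\,(Lw_L+W_{L+1})\le\rho.\tag{17}$$
There are $\eta+e_L$ indices $j\ge1$ with $\tau_j\le L$, and $\overline{\mathbb E}e_L=\rho$.

*A plan for short horizons.* Use the policies $\sigma^{(\eta)}$, and sum (16) over $j>\eta$. Each of the $e_L$ terms with $\tau_j\le L$ is at most $1$. Bound the other terms by (10) and (17). This gives
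$$U-U^0\le4\rho+3\rho H/L.\tag{18}$$

*A plan for long horizons.* For each arm, let $g^*$ be the maximum of $g$ over all patterns. The partial sums of $g(q_j)-g(q_{j-1})$ are at most $g^*-g(q_0)$. The numbers $W_{\tau_j}$ are nonincreasing and lie in $[0,W_1]$. Summation by parts gives, on every trajectory,
$$\sum_{j\ge1}\big(g(q_j)-g(q_{j-1})\big)W_{\tau_j}\le(g^*-g(q_0))W_1.$$
Let $x$ be the initial belief. Summing (16) over $j\ge1$ and applying (11) yields
$$v(\sigma)\le J_1(x,q_0)+(g^*-g(q_0))W_1+22\,\mathbb E\sum_{j\ge1}d_jw_{\tau_j}.$$
Every pattern $q$ is within $\eta L$ adjacent exchanges of $q_0$. If $g(q)=g^*$, then (11) gives
$$J_1(x,q)\ge J_1(x,q_0)+(g^*-g(q_0))W_1-22\eta L/H.$$

Let each arm play a uniformly random rotation of one of its maximizing patterns. Averaging over rotations also appears in Hosseini et al. (2026), for linear bandits. The resulting plan is tight and has load $N\eta/L\le k$.

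Each term $d_jw_{\tau_j}$ with $\tau_j\le L$ is at most $L/H$. The last two displays and (17) therefore give
$$U-U^0\le22\big((2\eta+\rho)L/H+\rho\big)\le22\rho+55\eta L/H.\tag{19}$$

*Combining the plans.* The smaller of $3\rho H/L$ and $55\eta L/H$ is at most their geometric mean. By (18), (19) and $\rho\le1/2$,
$$U-U^0\le22\rho+\sqrt{165\,\eta\rho}\le29\sqrt{\eta\rho}.\qquad\square$$

### A.6 Completing the Proof

Since $\kappa\le N/2$ and $\Lambda\ge1$, we have $\varepsilon+2/N\le8\eta\sqrt{\Lambda/\kappa}$. If $\gamma=0$, both bounds follow from Lemma 2.

Otherwise $0<S\le N/2$. For arbitrary arms, Lemma 3 gives
$$\gamma(U-U^0)^+\le\sqrt{2\Lambda L/S}\,\min\{1,SH/N\}=\sqrt{2\Lambda L}\,\Gamma.$$
For the arms of part 2, Lemma 5 and (8) give
$$\gamma(U-U^0)^+\le29\sqrt{2\Lambda L\eta/N}\le29\sqrt3\,\eta\sqrt{\Lambda/k}\le52\,\eta\sqrt{\Lambda/\kappa}.$$
Substituting these bounds into Lemma 2 proves Theorem 1. $\square$

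## Appendix B. Other Proofs

### B.1 Proof of Proposition 1

Take $\beta=1/2$, $L=2$, $\eta=1$ and $k=N/2$. Every arm has
$$P^a_{0,1}=P^a_{1,1}=1,\qquad P^p_{0,1}=0,\qquad P^p_{1,1}=\lambda.$$
There are $k$ arms of type I, with $\lambda=1/10$ and initial belief $1$. There are $k$ arms of type II, with $\lambda=9/10$ and initial belief $1/2$. Here $\omega^*=0$, all beliefs are positive, and $\lambda_1=0<\lambda_0$. So (3) holds strictly.

A subsidy $m$ for passivity is equivalent to a charge $m$ for activation. Let $V_m$ be the optimal discounted single-arm value under this charge, and put $Q(m)=-m+V_m(1)/2$. The function $Q$ is continuous and strictly decreasing onto $\mathbb R$.

From belief $\omega$, waiting $n$ steps, activating, and then acting optimally earns
$$\sum_{u=0}^n(\lambda/2)^u\omega+2^{-n}Q(m).$$
The increment from $n$ to $n+1$ is $2^{-n-1}(\lambda^{n+1}\omega-Q(m))$. Hence passivity is optimal exactly when $Q(m)\le\lambda\omega$. In particular, the arms are indexable.

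Set $m=9/20$.

- For type I, suppose $Q(m)>1/10$. Then activation is optimal at belief $1$, so $V_m(1)=1+Q(m)$. This forces $Q(m)=1/10$, a contradiction. Thus the initial index is at most $9/20$.
- For type II, never activating shows that $V_m(1)\ge20/11$. Hence $Q(m)\ge10/11-9/20>9/20=\lambda\omega$. Thus the initial index exceeds $9/20$.

No arm is at its deadline at step 1, so FaWT activates type II. Constraint (2) then forces the types to alternate forever.

An arm that is active at odd steps has beliefs $\omega,1,\lambda,1,\lambda,\dots$. An arm that is active at even steps has beliefs $\omega,\lambda\omega,1,\lambda,1,\dots$. The discounted advantage of the odd steps is
$$\tfrac12(1-\lambda\omega)-\tfrac16(1-\lambda).$$
This equals $36/120$ for type I and $31/120$ for type II. Starting with type I is feasible and gains $k/24$ in total. Dividing by $NH=4k$ gives $1/96$. $\square$

### B.2 Proof of Theorem 2

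We use two facts. First, when $L=2$ and $\eta=1$, the active sets of two consecutive steps cover all arms. They therefore share exactly $2k-N=S$ arms.

Second, let $X$ be a sum of independent Bernoulli variables with variance $s^2\ge1/6$, and put $Y=X-\mathbb EX$. Then $\mathbb EY^4\le3s^4+s^2\le9s^4$. Hölder's inequality gives $s^2\le(\mathbb E|Y|)^{2/3}(\mathbb EY^4)^{1/3}$, so
$$\mathbb EY^+=\mathbb E(-Y)^+=\tfrac12\mathbb E|Y|\ge s/6.\tag{20}$$

**Part 1.** Here $S=n$. Set $P^a_{1,1}=3/4$ and $P^a_{0,1}=P^p_{0,1}=P^p_{1,1}=1/4$. Call an arm *hot* if its belief is $3/4$. Initially $n$ arms are hot, and the others have belief $1/4$. At later steps, an arm is hot exactly when it was just activated and seen in state $1$. If $Z_t$ arms are hot, the expected reward at step $t$ is $N/4+Z_t/2$.

Consider the plan that first activates the $n$ hot arms and $n$ others. Afterwards, it activates an arm exactly when the arm is hot or was just passive. By induction, its load is $2n$ and $\mathbb EZ_t=n$ at every step.

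Under a feasible policy, let $h_t$ be the number of hot arms activated at step $t$. By the first fact, $h_t\le\min\{Z_t,n\}$. Given the history and the chosen actions, $Z_{t+1}$ has the law of the independent sum
$$\mathrm{Bin}(h_t,3/4)+\mathrm{Bin}(2n-h_t,1/4).$$
This is stochastically dominated by the case $h_t=n$, which has mean $n$ and variance $N/8$. Put $\xi=\sqrt{N/8}/6$. By (20), $\mathbb Eh_{t+1}\le\mathbb E\min\{Z_{t+1},n\}\le n-\xi$. Therefore
$$\mathbb EZ_{t+2}=\tfrac n2+\tfrac12\mathbb Eh_{t+1}\le n-\xi/2.$$
The steps $t\ge3$ have total weight $\beta^2$. Hence the gap is at least $\beta^2\xi/(4N)\ge\beta^2/(68\sqrt N)$.

**Part 2.** Put $p=S/k\le1/2$. The states are *healthy*, *urgent* and *lost*, and all arms start healthy. The lost state is absorbing and has reward $0$. The other states have reward $1$.

Activating an arm that is not lost makes it urgent with probability $p$ and healthy otherwise. A passive healthy arm stays healthy, and a passive urgent arm becomes lost.

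Consider the plan that first activates $k$ arms, and afterwards activates an arm exactly when it is urgent or was just passive. By induction, its load is $(N-k)+pk=k$. No arm is lost, so $\mathrm{REL}=1$.

Under a feasible policy, let $D_t$ be the number of lost arms at step $t$. Generate the transitions by tossing a coin of bias $p$ for each active arm, ignoring the coins of lost arms. Let $X_t$ be the total number of successes and $C_t$ the number of ignored successes. The $X_t$ are independent $\mathrm{Bin}(k,p)$ variables. Also $C_t\le D_t\le D_{t+1}$ and $\mathbb EC_t\le p\,\mathbb ED_t$.

There are $X_t-C_t$ urgent arms at step $t+1$. All of them were active at step $t$, so at most $S$ can be activated again. Thus
$$D_{t+2}\ge D_{t+1}+(X_t-S)^+-C_t.\tag{21}$$
The variance of $X_t$ is at least $S/2$. By (20) and (21),
$$\mathbb ED_{t+2}\ge(1-p)\,\mathbb ED_{t+1}+\sqrt S/9.$$
Put $F=\sum_tw_t\,\mathbb ED_t$. Multiply by $w_{t+2}$, sum over $t\ge1$, and use $D_1=0$. This gives $F\ge\beta(1-p)F+\beta^2\sqrt S/9$. Since $1-\beta=1/H$ and $p\le2S/N$,
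$$1-V=\frac FN\ge\frac{\beta^2\sqrt S}{9(N/H+2S)}\ge\frac{\beta^2\Gamma}{27}.$$

**Part 3.** Now $S=n$, $k=2n$, $N=3n$ and $p=1/2$. By (21), $D_{t+2}\ge X_t-n$. For integers $0\le x\le n/2$,
$$\Pr(X_t=n+x)=4^{-n}\binom{2n}{n}\prod_{j=1}^x\Big(1-\frac{x}{n+j}\Big)\ge\frac{e^{-2x^2/n}}{2\sqrt n}.$$
Take $x=\lfloor\sqrt{n\ln N/8}\rfloor$. For large $N$, this probability is at least $N^{-3/4}/2$. With probability tending to one, some $t\le N$ therefore has $X_t=n+x$. In that event, at least $x$ arms are lost from step $N+2$ onward. These steps have total weight $(1-1/N)^{N+1}$, which tends to $1/e$. Hence every feasible policy has $1-V=\Omega(x/N)=\Omega(\sqrt{\ln N/N})$. $\square$
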